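# The Critical Width of Two-Layer ReLU Networks: Null Networks and Cone Decompositions without Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the width at which training a two-layer ReLU network on Gaussian inputs becomes tractable. For $n$ examples in dimension $d$ and arbitrary labels, we solve the unregularized problem to global optimality in polynomial time at every width above $(1+\epsilon)n/d+4$. When $n$ is polynomial in $d$ and the width lies between $d^{\Omega(1)}$ and $(1-\epsilon)n/d$, even approximate training is as hard as continuous LWE. The computational threshold therefore coincides with the parameter count. When $n/d$ is constant, a width of at most $n/d+4$ also gives a constant-factor approximation to the weight-decay problem, at every regularization strength. Our algorithm replaces cone decompositions, which spend two ReLU neurons on each gated neuron, by a single label-independent network that vanishes on the data. We compute this network by message passing, with the pre-activations steered by mean curvature flow.

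## 1. Introduction

Training narrow neural networks is NP-hard (Blum & Rivest, 1988), while very wide networks can be trained by linear algebra. A basic question is where the transition occurs. Kim & Pilanci (2024) pose it as the problem of finding the *critical width* beyond which polynomial-time training is guaranteed. For $n$ examples in $\mathbb R^d$, the natural candidate is $m=n/d$, where the number of weights equals the number of labels. Counting does not settle the matter, since for many random non-convex problems all known algorithms fail well before solutions cease to exist.

Convex reformulations give the most direct approach. Mishkin et al. (2022) show that unregularized ReLU training reduces to least squares for a *gated ReLU* model, followed by a *cone decomposition* that writes each gated neuron as a difference of two ReLU neurons. This doubles the width without adding degrees of freedom, so the method cannot fit arbitrary labels below width $2n/d$. To our knowledge, no published algorithm can.

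We remove the doubling and show that no further constant factor can be saved. A cone decomposition can be viewed as adding a large multiple of a network that computes zero, namely one whose neurons cancel in pairs. Any network that vanishes *on the training inputs* serves equally well. The difficulty is to find one whose activation patterns are rich enough to use nearly all of its parameters.

We prove the following for Gaussian inputs and arbitrary labels:

- Unregularized training takes polynomial time at width $(1+\epsilon)n/d+4$. After label-independent pre-processing, it is a least-squares problem that gradient descent solves.
- At polynomially large widths up to $(1-\epsilon)n/d$, approximate training is hard under worst-case lattice assumptions.
- For constant $n/d$, weight-decay training has a constant-factor approximation at width at most $n/d+4$. The previous guarantee was $O(\sqrt{\log n})$ at width $\Omega(\log n)$.

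### 1.1 Related Work

**Convex Neural Networks:** Pilanci & Ergen (2020) give an exact convex program for two-layer ReLU networks, and Mishkin et al. (2022) introduce its gated relaxation and cone decompositions. Kim & Pilanci (2024) analyze these tools with random gates and prove the $O(\sqrt{\log n})$ guarantee above.

**Memorization:** Extending Baum (1988), Bubeck et al. (2020) fit arbitrary real labels with $4\lceil n/d\rceil$ ReLU neurons. Madden & Thrampoulidis (2024) obtain $2n/d$ for smooth activations. Both arguments duplicate neurons, as does the zero-output initialization used in lazy training (Chizat et al., 2019). Analyses based on random initialization lose logarithmic factors (Daniely, 2020; Montanari & Zhong, 2022).

**Message Passing and Control:** Our solver follows the incremental methods of Subag (2021) and Montanari (2019). Montanari & Zhou (2024) and Huang et al. (2026) describe efficiently attainable projections of Gaussian data through stochastic control. Proposition 4.2 is a self-contained variant of the Montanari–Zhou construction. The link between degenerate diffusions and mean curvature flow is due to Buckdahn et al. (2001) and Soner & Touzi (2003). Our observation is that this flow supplies a control which is feasible all the way to the parameter count. Montanari & Subag (2024) reach the analogous count for random homogeneous polynomial equations by Hessian descent.

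**Hardness:** Our lower bound uses continuous LWE (Bruna et al., 2021) to plant a periodic function, following Song et al. (2021) and Li et al. (2025). We adapt their idea to bias-free networks and to sample sizes just above the parameter count.

## 2. Cone Decompositions without Doubling

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$. After rescaling neurons, weight-decay training at width $m$ becomes (Mishkin et al., 2022, Lemma A.1)

$$
\min_{w_j\in\mathbb R^d,\ s_j\in\{\pm1\}}\ \frac12\Big\|\sum_{j=1}^m s_j(Xw_j)_+-y\Big\|^2+\lambda\sum_{j=1}^m\|w_j\|. \tag{NC-ReLU}
$$

Unmarked norms are Euclidean or operator norms. Gates $g_1,\dots,g_m$ define activation patterns $D_j=\mathrm{diag}(\mathbb 1(Xg_j\ge0))$ and the gated model $Mu=\sum_jD_jXu_j$, where $M=[D_1X\ \cdots\ D_mX]$.

**Definition 2.1.** Gates $g_j$ and signs $s_j$ form a *null network* if no pre-activation $\langle x_i,g_j\rangle$ is zero, $\sum_js_j(Xg_j)_+=0$, and $\mathrm{rank}(M)=n$.

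A null network turns any gated model into a ReLU model of the same width.

**Proposition 2.2.** *Let $(g_j,s_j)_{j\le m}$ be a null network and let $u_1,\dots,u_m\in\mathbb R^d$. If $\alpha>\max_{i,j}|\langle x_i,u_j\rangle|/|\langle x_i,g_j\rangle|$, then*
$$
\sum_js_j\big(X(\alpha g_j+s_ju_j)\big)_+=Mu.
$$
*Taking $u=M^\dagger y$ solves NC-ReLU with $\lambda=0$. Moreover, for large $\alpha$, gradient descent on the $w_j$ from $w_j=\alpha g_j$, with step-size $\|M\|^{-2}$, converges linearly to zero loss.*

See Appendix A for the proof. The rank condition forces $m\ge n/d$. Below this width, the outputs of all ReLU networks lie in finitely many proper subspaces, so almost no label vector can be fit.

## 3. The Critical Width

From now on $X$ has independent $\mathcal N(0,1)$ entries. *With high probability* (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the permitted sample sizes. Running times count operations on real numbers, and constants may depend on fixed parameters. The results of this section are proved in Appendix C.

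**Theorem 3.1.** *For every $\epsilon>0$ there is a polynomial-time algorithm which, for any $n$, w.h.p. returns a null network of width at most $(1+\epsilon)n/d+4$. Hence, at every width above this bound and for every $y$, NC-ReLU with $\lambda=0$ is solved exactly in polynomial time.*

The labels may be chosen adversarially after seeing $X$. There is no upper bound on $n$.

### 3.1 Training with Weight Decay

When $n/d$ is bounded, we also control the norm of the solution.

**Theorem 3.2.** *Fix an even $m\ge4$ and $\epsilon\in(0,1)$, and let $n\le(m-2-\epsilon)d$. There is $C=C(m,\epsilon)$ such that w.h.p. we can compute in polynomial time:*

1. *a null network of width $m$ for which $M$ has condition number at most $C$;*
2. *for every $y$, an interpolating network of width $m$ with $\sum_j\|w_j\|\le C\|y\|/\sqrt d$;*
3. *for every $y$ and $\lambda\ge0$, a network of width $m$ whose NC-ReLU objective is at most $C$ times the optimum over all widths.*

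For constant $n/d$, the smallest admissible $m$ is at most $n/d+4$. Below width $n/d$, part 3 fails for every finite $C$, as one sees by taking $\lambda=0$. The width is therefore optimal to within four neurons.

### 3.2 Hardness below the Parameter Count

In $\mathrm{CLWE}_{q,\beta}$ we receive samples $(\xi,z)$ with $\xi\sim\mathcal N(0,I_q)$. We must decide whether $z$ is uniform on $\mathbb R/\mathbb Z$ and independent of $\xi$, or
$$
z=2\sqrt q\,\langle w,\xi\rangle+\mathcal N(0,\beta^2)\pmod 1
$$
for a hidden uniformly random unit vector $w$. For $\beta=1/\mathrm{poly}(q)$, Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case GapSVP and SIVP with polynomial approximation factors.

**Theorem 3.3.** *Fix $a,\epsilon\in(0,1)$ and let $\lambda=0$, $n\le\mathrm{poly}(d)$, and $d^a\le m\le(1-\epsilon)n/d$. Suppose that, with probability at least $1/2$ over $X$, a polynomial-time algorithm returns for every $y$ a width-$m$ network whose loss is at most $d^{a/2}$ times the width-$m$ optimum. Then $\mathrm{CLWE}_{q,\beta}$ can be decided with constant advantage in polynomial time, for $q=\lceil d^{a/2}\rceil$ and some $\beta=1/\mathrm{poly}(q)$.*

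If CLWE is hard, Theorems 3.1 and 3.3 place the critical width at $(1+o(1))n/d$ whenever $d^{1+\Omega(1)}\le n\le\mathrm{poly}(d)$.

## 4. Computing Null Networks

We first construct a random process whose endpoint is nearly a zero of a small network. We then find weights whose pre-activations imitate this process, and correct the remaining error exactly. In this section $X$ has $N$ rows. Proofs are in Appendix B.

### 4.1 A Symmetric Model

Fix $k\ge2$ and put $r=2k-2$ and $R=\sqrt{2\log k}$. Let $s\in\{\pm1\}^{2k}$ equal $1$ on the first half and $-1$ on the second. Define
$$
E=\Big\{z=(z^+,z^-)\in\mathbb R^k\times\mathbb R^k:\sum_jz_j^+=\sum_jz_j^-=0\Big\},\qquad f_t(z)=\sum_{j=1}^{2k}s_j(t+z_j)_+.
$$
We identify $E$ isometrically with $\mathbb R^r$, but $z_j$ always denotes a coordinate in $\mathbb R^{2k}$. A matrix $W\in\mathbb R^{d\times r}$ defines $2k$ neurons through $\langle w_j,x\rangle=(W^\top x)_j$, each of norm at most $\|W\|$. The offset $t$ is needed only in Section 4.5.

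Let $\Gamma$ be the group generated by permutations within each half and the swap of the halves. Then $f_t(\gamma z)=\chi(\gamma)f_t(z)$, where $\chi(\gamma)=-1$ if $\gamma$ exchanges the halves and $\chi(\gamma)=1$ otherwise. The two halves of $E$ are non-isomorphic irreducible representations of $S_k\times S_k$, so $\Gamma$ acts irreducibly on $E$. Consequently,
$$
A\succeq0,\quad \mathrm{tr}A\le1,\quad A\text{ commutes with }\Gamma\quad\Longrightarrow\quad A\preceq I/r. \tag{1}
$$

A pattern $\pi\in\{0,1\}^{2k}$ is *mixed* if it is non-constant on each half. On the closed cell where $t+z$ has activation pattern $\pi$, the function $f_t$ is affine with gradient $\nu_\pi=P_E(s\odot\pi)$. For mixed $\pi$, each half of $\nu_\pi$ has squared norm at least $1/2$. Thus $\|\nu_\pi\|\ge1$, and $\nu_\pi$ is not parallel to any $P_Ee_j$.

We call $z$ *$\mu$-regular for $t$* if its pattern is mixed and $\min_j|t+z_j|>\mu$.

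### 4.2 Steering by Mean Curvature Flow

A *control* is a sequence of maps $\Phi_0,\dots,\Phi_{T-1}$ from $E$ to the symmetric operators on $E$. We require each map to be continuous and piecewise linear with finitely many pieces, and
$$
\|\Phi_l(z)\|_F\le1,\qquad \Phi_l(\gamma z)=\gamma\Phi_l(z)\gamma^{-1},\qquad \Phi_{T-1}=0.
$$
Its *chain* is driven by independent standard Gaussian vectors $\xi_l\in E$:
$$
Z_0=0,\qquad Z_{l+1}=Z_l+T^{-1/2}\big(I+\Phi_l(Z_l)\big)\xi_l. \tag{2}
$$

The Frobenius bound allows a control to cancel the noise in one direction. We use it to cancel the normal direction of a moving surface. The chain follows the surface if the surface moves backward along a mean curvature flow. We start this flow from $\{f_t=0\}$, and symmetry keeps the origin on it at all times.

**Proposition 4.1.** *Fix $k\ge2$, $\kappa\in(0,1)$ and $\delta>0$. There is $\mu>0$ such that, for every $\eta>0$, every $|t|\le(1-\kappa)R$, and all large $T$, some control satisfies*
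$$
\mathbb Ef_t(Z_T)^2\le\eta^2,\qquad \mathbb P(Z_T\text{ is not }\mu\text{-regular for }t)\le\delta+\vartheta_k.
$$
*Here $\vartheta_k$ depends only on $k$ and $\kappa$, tends to zero as $k\to\infty$, and can be omitted when $t=0$.*

It is essential that $\mu$ does not depend on $\eta$. The control is a finite table which does not depend on $X$, $N$ or $d$.

### 4.3 Realizing the Control

Assign to each example $i$ a control $\Phi^i$ from a fixed finite list with common length $T$. The assignment must not depend on $X$.

> **Algorithm 1: Steering the Pre-Activations**
>
> Choose $V_0\in\mathbb R^{d\times r}$ with orthonormal columns, and let $\Pi_0$ project onto their span. Set $Z_0=A_{-1}=0\in\mathbb R^{N\times r}$.
>
> For $l=0,\dots,T-1$:
> 1. Set $Y_l=XV_l-A_{l-1}$, and let $A_l$ have rows $\Phi^i_l(Z_{l,i})Y_{l,i}$.
> 2. Set $Z_{l+1}=Z_l+T^{-1/2}(Y_l+A_l)$ and $H_l=d^{-1}\Pi_l^\perp X^\top A_l$.
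> 3. Choose $U_l\in\mathbb R^{d\times r}$ with orthonormal columns orthogonal to the ranges of $\Pi_l$ and $H_l$.
> 4. Set $V_{l+1}=H_l+U_lC_l$, where $C_l^\top C_l=I-H_l^\top H_l$. Fail if no such $C_l$ exists.
> 5. Let $\Pi_{l+1}$ project onto the sum of the ranges of $\Pi_l$, $H_l$ and $U_l$.
>
> Return $W=T^{-1/2}\sum_{l<T}V_l$.

**Proposition 4.2.** *Fix $\kappa>0$ and let $N\le(1-\kappa)rd$. Algorithm 1 takes $O(Nd)$ operations and w.h.p. returns $W$ with $W^\top W=I$. There is a coupling with a matrix $Z^*$, whose rows are independent endpoints of the assigned chains, such that $\|XW-Z^*\|_F=o_P(\sqrt d)$.*

The parameter count enters in step 4. By (1), each example contributes at most $I/(rd)$ to $H_l^\top H_l$ on average, so the step is feasible up to $N\approx rd$.

### 4.4 Exact Correction

Fix $k$ and $\kappa\in(0,1)$. Call $(\hat\nu_i)_{i\le N}$ *balanced* if each $\hat\nu_i$ is zero or equals $\nu_\pi/\|\nu_\pi\|$ for a mixed $\pi$, and $\sum_i\hat\nu_i\hat\nu_i^\top\preceq(1-\kappa)dI$.

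**Proposition 4.3.** *Let $\delta=\kappa/(4r)$ and $N\le rd$. There is $c>0$ such that w.h.p. the following hold for all balanced families.*

1. *If all but at most $\delta d$ rows $\Lambda_i$ of $\Lambda\in\mathbb R^{N\times r}$ are multiples of $\hat\nu_i$, then $\|X^\top\Lambda\|_F\ge c\sqrt d\,\|\Lambda\|_F$.*
2. *Let $\mu>0$, let $S\subseteq[N]$ have size at most $\delta d/2$, and let $\zeta\in\mathbb R^{N\times r}$ satisfy $\|\zeta\|_F\le c\mu\sqrt{\delta d/8}$. In polynomial time we can find $\Delta$ with $\|\Delta\|_F\le\|\zeta\|_F/(c\sqrt d)$ whose errors $e_i=\Delta^\top x_i-\zeta_i$ satisfy*
$$
e_i=0\ \ (i\in S),\qquad \langle\hat\nu_i,e_i\rangle=0\ \text{ and }\ \|e_i\|\le\mu\ \ (i\le N).
$$

Part 2 moves the pre-activations by prescribed amounts. The errors are tangent to the level sets of $f_t$ and too small to change the patterns of regular examples.

### 4.5 Many Examples

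The preceding results keep $k$ fixed. For unbounded $n/d$, we use two input coordinates to divide the data into blocks of about $rd$ examples, and build one network per block. Its offset $t$ is a linear function of these two coordinates. When $|t|>\max_j|z_j|$, the neurons are all active or all inactive, and $f_t$ vanishes identically near $z$. We choose the offsets so that each network vanishes in this way on nearly all earlier blocks. The resulting system is block triangular.

## 5. Conclusion

On Gaussian inputs, ReLU training reduces to gated least squares at essentially the smallest width that can fit the labels. Under lattice assumptions, the problem is intractable just below that width.

The results are asymptotic, and we have not optimized the constants. The weights in Theorem 3.1 may grow rapidly with $n/d$, so the weight-decay guarantee covers only bounded $n/d$. Controlling the norm in general, treating non-Gaussian inputs, and proving hardness at constant width remain open.

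## A. Cone Decompositions without Doubling: Proofs

**Proof of Proposition 2.2.** The neuron $\alpha g_j+s_ju_j$ has pattern $D_j$. The output is therefore $\alpha\sum_js_jD_jXg_j+Mu=Mu$.

While the patterns are unchanged, gradient descent on the $w_j$ is gradient descent on $\frac12\|Mu-y\|^2$ from $u=0$. Those iterates converge linearly and satisfy $\|u\|\le\|M^\dagger y\|$. For large $\alpha$, they never change the patterns. ∎

For a network $G=(g_j,s_j)$, write $M_Gu=\sum_js_jD_jXu_j$. Call $G$ *strict* if it has no zero pre-activation on $X$. If $G$ is strict and $\alpha$ is large, then $\alpha G+u$ is strict with the same patterns, and its output is $\alpha$ times that of $G$ plus $M_Gu$.

**Lemma A.1.** *Let $J_1,\dots,J_L$ partition $[n]$. For each $b$, suppose we are given a strict network $G_b$ and a subspace $\mathcal U_b$ such that:*

- *$G_b$ outputs zero on $J_1\cup\dots\cup J_b$;*
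- *the vectors in $M_{G_b}\mathcal U_b$ vanish on $J_1\cup\dots\cup J_{b-1}$ and take arbitrary values on $J_b$.*

*Then we can compute a null network whose width is the sum of the widths of the $G_b$.*

**Proof.** For $b=1,\dots,L$, choose $u_b\in\mathcal U_b$ to cancel the total output of the earlier networks on $J_b$. Replace $G_b$ by $\alpha_bG_b+u_b$ with $\alpha_b$ large. This leaves the outputs on earlier sets unchanged, so the final sum vanishes on all examples. Block triangularity gives rank $n$. ∎

The next construction is from Bubeck et al. (2020).

**Lemma A.2.** *Almost surely, for every $J\subseteq[n]$ with $|J|\le d-1$, there are a strict four-neuron network $G$ with zero output and a subspace $\mathcal U$ such that $M_G\mathcal U$ is the set of vectors supported on $J$. In particular, four neurons realize any such vector.*

**Proof.** By general position, a generic $v$ orthogonal to $\{x_i:i\in J\}$ is orthogonal to no other example. Choose $v'$ with $\langle x_i,v'\rangle=1$ on $J$. For small $\theta>0$, use the gates $v+\theta v',v+\theta v',v-\theta v',v-\theta v'$ with signs $+,-,-,+$. Then $M_G(u,0,u,0)$ equals $Xu$ on $J$ and zero elsewhere. ∎

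## B. Computing Null Networks: Proofs

We first show that a diffusion which loses only one direction is unlikely to end near a given affine subspace of codimension two.

**Lemma B.1.** *For every $\delta>0$ there is $\mu>0$ with the following property. If $dY=\sigma\,dB$ is an Itô martingale in $\mathbb R^2$ with any starting point and $1\le\|\sigma\|_F^2\le2$, then $\mathbb P(\|Y_1\|\le\mu)\le\delta$.*

**Proof.** Conditionally on the past at time $\tau$, the Itô isometry and the Burkholder–Davis–Gundy inequality give
$$
\mathbb E\|Y_{\tau+h}\|^2\ge\|Y_\tau\|^2+h,\qquad \mathbb E\|Y_{\tau+h}\|^4\le C(\|Y_\tau\|^2+h)^2.
$$
By Paley–Zygmund, $\|Y_{\tau+h}\|^2\ge h/2$ with conditional probability at least an absolute constant $c_0>0$.

Fix $\theta\le1/2$ and put $\tau_l=1-\theta^l$. Let $l^*$ be the first $l\ge1$ with $\|Y_{\tau_l}\|^2\ge\theta^{l-1}/4$. Then $\mathbb P(l^*>L)\le(1-c_0)^L$.

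Take $\mu=\theta^{L/2}/4$. If $l^*=l\le L$, then $\|Y_1\|\le\mu$ requires $\|Y_1-Y_{\tau_l}\|\ge\theta^{(l-1)/2}/4$. This has conditional probability at most $32\theta$ by Chebyshev's inequality. Choose $\theta$ and $L$ so that $32\theta+(1-c_0)^L\le\delta$. ∎

**Proof of Proposition 4.1.** *The flow.* Let $\eta_0\in(0,1)$. Radial mollification and a radial cut-off give a smooth, compactly supported $g$ on $E$ with
$$
g(\gamma z)=\chi(\gamma)g(z),\qquad |g(z)-f_t(z)|\le\eta_0(1+\|z\|^2).
$$
For such initial data, the regularized level-set equation
$$
\partial_\tau v=\tfrac12\mathrm{tr}\big[(I-pp^\top)\nabla^2v\big],\qquad p=\frac{\nabla v}{\sqrt{\|\nabla v\|^2+\eta_0^2}},\qquad v(0,\cdot)=g,
$$
has a unique smooth bounded solution for all $\tau\ge0$ (Evans & Spruck, 1991, Theorem 4.1, after rescaling time). The equation is invariant under orthogonal maps and under $v\mapsto-v$. Uniqueness gives $v(\tau,\gamma z)=\chi(\gamma)v(\tau,z)$, and hence $v(1,0)=0$.

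Put $\sigma(\tau,z)=(I-pp^\top)^{1/2}$, with $p$ evaluated at $(1-\tau,z)$. Then $\Phi=\sigma-I$ is smooth and equivariant. It has rank at most one and $\|\Phi\|_F\le1$.

Let $d\mathcal Z=\sigma(\tau,\mathcal Z)\,dB$ with $\mathcal Z_0=0$. Itô's formula gives
$$
dv(1-\tau,\mathcal Z_\tau)=\langle\sigma\nabla v,dB\rangle,\qquad \|\sigma\nabla v\|^2=\frac{\eta_0^2\|\nabla v\|^2}{\|\nabla v\|^2+\eta_0^2}\le\eta_0^2.
$$
Thus $\mathbb Eg(\mathcal Z_1)^2\le\eta_0^2$, and so $\mathbb Ef_t(\mathcal Z_1)^2\le C_k\eta_0^2$.

*Margins.* Suppose $\mathcal Z_1$ lies in the closed cell of a mixed $\pi$, and that both $|f_t(\mathcal Z_1)|$ and $|t+(\mathcal Z_1)_j|$ are at most $\mu$. Let $F$ be the plane spanned by $\nu_\pi$ and $P_Ee_j$. Then $P_F\mathcal Z_1$ is within $C_k\mu$ of a point determined by $(\pi,j,t)$.

Since $\|P_F\sigma\|_F^2=2-\|P_Fp\|^2\in[1,2]$, Lemma B.1 applies. A union bound over $(\pi,j)$ bounds the probability of these events by $\delta/4$, for some $\mu$ depending only on $k$ and $\delta$. Now choose $\eta_0$ so that $C_k\eta_0^2<\min(\eta^2,\delta\mu^2/4)$. Then $\mathbb P(|f_t(\mathcal Z_1)|>\mu)\le\delta/4$.

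*Mixed patterns.* If $t=0$, the closed mixed cells cover $E$. Otherwise, write $B_1=P_E\xi$ with $\xi\sim\mathcal N(0,I_{2k})$. Since $\|\Phi\|_F\le1$, we have $\mathbb E\|\mathcal Z_1-\xi\|^2\le3$.

The pattern of $t+\mathcal Z_1$ is mixed if $\|\mathcal Z_1-\xi\|\le\kappa R/2$ and each half of $\xi$ has entries above $(1-\kappa/2)R$ and below $-(1-\kappa/2)R$. This fails with probability at most
$$
\vartheta_k=\frac{12}{\kappa^2R^2}+4\,\mathbb P\big(\mathcal N(0,1)\le(1-\kappa/2)R\big)^k,
$$
which tends to zero as $k\to\infty$.

*Discretization.* Both claimed inequalities hold strictly for $\mathcal Z_1$. Since $\sigma$ is bounded and locally Lipschitz, its Euler scheme converges in law (Gyöngy, 1998). Setting the last control to zero does not change the limit. Fourth moments are uniformly bounded and the regular set is open, so the strict inequalities hold for all large $T$.

Finally, interpolate each $\Phi(l/T,\cdot)$ piecewise linearly on a large fine grid, with value zero on and outside the boundary, and average over $\Gamma$. This preserves the Frobenius bound and restores equivariance. The resulting controls converge locally uniformly as the grid grows and is refined, so one of them satisfies both inequalities. ∎

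**Proof of Proposition 4.2.** We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Suppose products $Xv$ and $X^\top a$ are revealed adaptively, and let $\Pi$ and $P$ project onto the right and left queries made so far. Given the answers, $P^\perp X\Pi^\perp$ has the law of $P^\perp\tilde X\Pi^\perp$ for an independent copy $\tilde X$.

We reveal $X\Pi_0,\ X^\top A_0,\ X\Pi_1,\ X^\top A_1,\dots$ in this order. Let $P_l$ project onto the columns of $A_0,\dots,A_{l-1}$. Steps 2 and 5 ensure that
$$
P_lX\Pi_l^\perp=0. \tag{3}
$$
All the projections $P_l$ and $\Pi_l$ have bounded rank. Write $A\approx A'$ when $\|A-A'\|_F=o_P(\sqrt d)$.

We prove by induction that $Y_l\approx\Xi_l$, where $\Xi_l$ is a standard Gaussian matrix independent of everything preceding the query $X\Pi_l$. The base case is $\Xi_0=XV_0$.

Assume the claim through step $l$. Let $Z_l^*$ and $A_l^*$ be the matrices obtained by using $\Xi$ in place of $Y$. The controls are bounded and Lipschitz, and $\sum_i\|\Xi_{l,i}\|^4=O_P(d)$. Cauchy–Schwarz and induction give $A_l\approx A_l^*$ and $Z_{l+1}\approx Z_{l+1}^*$.

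Each chain has a $\Gamma$-invariant law. By (1) and the law of large numbers,
$$
A_l^\top A_l/d\preceq(1-\kappa+o_P(1))I. \tag{4}
$$
Given $P_l$ and $Z_l^*$, the rows of $A_l^*$ are independent and centered with bounded covariance. Hence $\|P_lA_l^*\|_F=O_P(1)$, and $P_l^\perp A_l\approx A_l$.

Factor $P_l^\perp A_l=QF$, where $Q$ has orthonormal columns and $F$ has full row rank. By Gaussian conditioning, $K=\Pi_l^\perp X^\top Q$ satisfies $K^\top K/d=I+o_P(1)$. By (3), $H_l=KF/d$. Therefore
$$
H_l^\top H_l=F^\top F/d+o_P(1),
$$
and (4) shows that step 4 succeeds w.h.p.

The matrix $V_{l+1}$ has orthonormal columns orthogonal to the range of $\Pi_l$. Also $K^\top U_l=0$, because $K$ and $H_l$ have the same range. Using (3) again,
$$
P_{l+1}XV_{l+1}=QK^\top V_{l+1}=Q(K^\top K/d)F\approx A_l.
$$
By Gaussian conditioning, we may write $P_{l+1}^\perp XV_{l+1}=P_{l+1}^\perp\Xi_{l+1}\approx\Xi_{l+1}$, with $\Xi_{l+1}$ standard Gaussian and independent of the past. Adding the two components gives $Y_{l+1}\approx\Xi_{l+1}$.

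The blocks $V_l$ are mutually orthogonal, so $W^\top W=I$. Since $A_{-1}=A_{T-1}=0$, we have $XW=Z_T\approx Z_T^*$. ∎

**Proof of Proposition 4.3.** W.h.p. $\|X\|\le C\sqrt d$ and $\max_i\|x_i\|^2\le2d$. Constants $C$ below depend only on $k$ and $\kappa$.

*Part 1.* There are at most $C^d$ choices of the balanced family and the set $S$ of exceptional rows. Fix one, and normalize $\|\Lambda\|_F=1$.

We will choose $r^{-1/2}=\rho_1>\rho_2>\dots>\rho_{r+1}>0$ successively. With the convention $\sigma_{r+1}=0$, some $j\le r$ has singular values $\sigma_j(\Lambda)\ge\rho_j$ and $\sigma_{j+1}(\Lambda)<\rho_{j+1}$. Write $\rho=\rho_j$ and $\tau=\rho_{j+1}$.

A $\tau$-net of the $j$-dimensional subspaces of $E$ has size independent of $d$. Some member $F$ satisfies $\|\Lambda P_F^\perp\|_F\le C\tau$. Since the family is balanced, the set
$$
J=\{i:\|P_F\hat\nu_i\|^2\ge1-\kappa/2\}
$$
has size at most $(1-\kappa)jd/(1-\kappa/2)\le(1-\kappa/2)jd$. For $i\notin J\cup S$ we have $\|\Lambda_i\|^2\le(2/\kappa)\|P_F^\perp\Lambda_i\|^2$.

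Setting these last rows to zero moves $\Lambda$ by at most $C\tau$. The result lies in the unit ball of a subspace, determined by $(\hat\nu,S,F)$, of dimension at most
$$
|J|+r|S|\le(1-\kappa/4)jd.
$$
Thus $\Lambda$ is within $C\tau$ of a member $\Lambda_0$ of a deterministic net of size $(3/\tau)^{(1-\kappa/4)jd}$. For small $\tau$, this member has $\sigma_j(\Lambda_0)\ge\rho/2$.

If $\|X^\top\Lambda\|_F\le\tau\sqrt d$, then $\|X^\top\Lambda_0\|_F\le C\tau\sqrt d$. The variable $\|X^\top\Lambda_0\|_F^2$ dominates $(\rho/2)^2\chi^2_{jd}$, so this event has probability at most $(C\tau/\rho)^{jd}$. The union bound over all choices is
$$
O_\tau(1)\,\big(C\tau^{\kappa/4}/\rho\big)^{jd}.
$$
It tends to zero once $\tau$ is small enough in terms of $\rho$. Take $c=\rho_{r+1}$.

*Part 2.* Consider the linear system
$$
e_i=0\quad(i\in S),\qquad \langle\hat\nu_i,e_i\rangle=0\quad(i\notin S).
$$
Part 1 bounds its adjoint from below. Whenever $|S|\le\delta d$, the system is solvable, and its minimum-norm solution has $\|\Delta\|_F\le\|\zeta\|_F/(c\sqrt d)$.

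Compute this solution. If some $\|e_i\|>\mu$, add $i$ to $S$ and repeat. The affine solution sets are nested, so the next solution $\Delta'$ satisfies
$$
\|\Delta'\|_F^2=\|\Delta\|_F^2+\|\Delta'-\Delta\|_F^2\ge\|\Delta\|_F^2+\frac{\mu^2}{2d}.
$$
There are therefore at most $2\|\zeta\|_F^2/(c\mu)^2\le\delta d/4$ additions. The condition $|S|\le\delta d$ is never violated, and the procedure stops with the required $\Delta$. ∎

## C. The Critical Width: Proofs

We first combine Propositions 4.1 and 4.2.

**Lemma C.1.** *Fix $k\ge2$ and $\kappa\in(0,1/2)$, and put $\delta=\kappa/(4r)$. There is $\mu>0$ such that the following holds for every fixed $\eta>0$. Let $X$ have $N\le(1-2\kappa)rd$ rows, with deterministic offsets $|t_i|\le(1-\kappa)R$. W.h.p. we can compute $W$ with $W^\top W=I$ and a set $\mathcal I\subseteq[N]$ such that, with $z_i=W^\top x_i$:*

- *(a) $z_i$ is $3\mu$-regular for $t_i$ when $i\in\mathcal I$, and $N-|\mathcal I|\le\delta d/4+\vartheta_kN$;*
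- *(b) $\sum_if_{t_i}(z_i)^2\le\eta^2d$;*
- *(c) the normalized gradients of $f_{t_i}$ at $z_i$ for $i\in\mathcal I$, extended by zero, are balanced.*

*The term $\vartheta_kN$ is absent if all offsets are zero. Both $W$ and $\mathcal I$ depend on the offsets only through their rounding to a fixed finite grid.*

**Proof.** Apply Proposition 4.1 with failure parameter $\delta/(8r)$, and call its margin $5\mu$. Round each $t_i$ toward zero to a grid point $\hat t_i$, using a mesh of at most $\mu$. Run Algorithm 1 with the controls for the $\hat t_i$. Let $\mathcal I$ contain the rows that are $4\mu$-regular for $\hat t_i$.

By Proposition 4.2, all but $o_P(d)$ rows satisfy $\|z_i-Z_i^*\|\le\mu$. The law of large numbers gives (a). It also gives (b) if the mesh and the control error are small enough, since $f_t(z)$ is Lipschitz in $(t,z)$.

For (c), let $\hat\nu_i^*$ be the normalized gradient of $f_{\hat t_i}$ at $Z_i^*$ when this point is $0$-regular, and zero otherwise. By (1), $\mathbb E\hat\nu_i^*\hat\nu_i^{*\top}\preceq I/r$. Hence $\sum_i\hat\nu_i^*\hat\nu_i^{*\top}\preceq(1-2\kappa+o_P(1))dI$. The actual normalized gradients agree with these on all but $o_P(d)$ rows of $\mathcal I$. ∎

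### C.1 Proof of Theorem 3.2

Take $k=m/2$, $\kappa=\epsilon/(2r)$, and zero offsets. Apply Lemma C.1 with $\eta$ small compared to $\mu$, $\delta$, and the constant $c$ of Proposition 4.3. We work on the events of these two results, neither of which involves $y$.

Suppose first that $\|y\|\le\eta\sqrt d$. The residuals $\rho_i=y_i-f_0(z_i)$ satisfy $\|\rho\|\le2\eta\sqrt d$. Let $S$ contain the rows outside $\mathcal I$ and those with $|\rho_i|>\mu$. Then
$$
|S|\le\delta d/4+4\eta^2d/\mu^2\le\delta d/2.
$$

We choose displacements $\zeta_i$ with $f_0(z_i+\zeta_i)=y_i$.

- For $i\notin S$, let $\nu_i$ be the gradient at $z_i$ and take $\zeta_i=\rho_i\nu_i/\|\nu_i\|^2$. Its norm is at most $|\rho_i|\le\mu$.
- For $i\in S$, first perturb $z_i$ arbitrarily slightly within $E$ so that no coordinate is zero. On $E$ we have $f_0(z)=\frac12(\|z^+\|_1-\|z^-\|_1)$. We can therefore reach the value $y_i$ by scaling up one half. This moves the point by at most $2|\rho_i|$, plus an arbitrarily small amount.

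Thus $\|\zeta\|_F\le5\eta\sqrt d$, and Proposition 4.3(2) gives $\Delta$ with $\|\Delta\|_F\le1$.

Rows in $S$ reach their targets exactly. Every other row moves by at most $2\mu$, keeps its pattern, and has an error orthogonal to its gradient. So $W+\Delta$ defines a strict network with output $y$, whose neurons have norm at most $2$. Rescaling an arbitrary nonzero $y$ to norm $\eta\sqrt d$ proves part 2.

For part 1, apply the construction to $y=0$. Let $\nu_i'$ be the gradients at the final pre-activations. All have norm at least one, and $\nu'_i=\nu_i$ outside $S$. For $v\in\mathbb R^n$, let $\Lambda$ have rows $v_i\nu_i'$. Changing signs and projecting onto $E$ cannot increase the Frobenius norm, so
$$
\|M^\top v\|\ge\|X^\top\Lambda\|_F\ge c\sqrt d\,\|v\|.
$$
Also $\|M\|\le\sqrt m\|X\|=O(\sqrt d)$.

For part 3, the output $\hat y$ of a network of any width satisfies $\|\hat y\|\le C_1\sqrt d\sum_j\|w_j\|$, where $C_1\sqrt d$ bounds $\|X\|$. The optimum over all widths is therefore at least
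$$
\min_{\hat y}\ \tfrac12\|\hat y-y\|^2+\frac{\lambda}{C_1\sqrt d}\|\hat y\|.
$$
Compute the minimizer by soft-thresholding and interpolate it using part 2. The loss is unchanged, and the penalty grows by at most a constant factor. ∎

### C.2 Proof of Theorem 3.1

If $n/d$ is bounded by a constant, let $r$ be the smallest even integer at least $(1+\epsilon)n/d$. Theorem 3.2 gives a null network of width $r+2\le(1+\epsilon)n/d+4$, and only finitely many $r$ occur.

It remains to obtain width $(1+O(\epsilon))n/d$ when $\epsilon$ is small and $n/d$ exceeds a constant depending on $\epsilon$. Put $\kappa=\epsilon^3$, and choose $k\ge1/\epsilon$ so large that $\vartheta_k\le\kappa$ and
$$
4k\sum_{l\ge0}k^{-\max(1+\kappa,\ \kappa l/4)^2/(1+\kappa/2)^2}\le\epsilon. \tag{5}
$$
This is possible because every exponent exceeds one in magnitude and the exponents grow quadratically. Let $d'=d-2$, $L=\lceil n/((1-\epsilon)rd')\rceil$, and $\omega=\pi/L$. We may assume $\omega\le\epsilon^3/8$.

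**Blocks.** Write $x_i=(\rho_i\cos\phi_i,\rho_i\sin\phi_i,\bar x_i)$, with $\phi_i\in[0,\pi)$, $\rho_i\in\mathbb R$, and $\bar x_i\in\mathbb R^{d'}$. For $b\in[L]$, define the offset
$$
t_{ib}=(\epsilon R/\omega)\,\rho_i\sin(b\omega-\phi_i),
$$
which is a linear function of $x_i$.

Call $i$ *typical* if $|\rho_i|\in[\epsilon,1/\epsilon]$ and $\phi_i\in[\epsilon,\pi-\epsilon]$. For typical $i$, let
$$
\psi_i^\pm=\arcsin\frac{(1\pm\kappa)\omega}{\epsilon|\rho_i|}.
$$
Then $\omega\le\psi_i^+\le\epsilon/2$ and $\psi_i^+-\psi_i^-\le4\epsilon\omega$. Put $i$ in block $b$ if it is typical and
$$
\psi_i^+-\omega<b\omega-\phi_i\le\psi_i^-.
$$

This interval has length between $(1-4\epsilon)\omega$ and $\omega$, and $\phi_i$ is uniform and independent of $\rho_i$. So the blocks are disjoint, an example belongs to a given block with probability at most $1/L$, and it belongs to no block with probability $O(\epsilon)$. A given block has at most $(1-2\kappa)rd'$ members w.h.p.

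If $i$ is in block $b$, then $|t_{ib}|\le(1-\kappa)R$. For $b'=b+1+l\le L$ with $l\ge0$, the angle $\theta=b'\omega-\phi_i$ lies in $(\psi_i^++l\omega,\pi-\epsilon]$. Hence $\sin\theta\ge\max(\sin\psi_i^+,\epsilon\theta/4)$, which gives
$$
|t_{ib'}|\ge\max(1+\kappa,\ \kappa l/4)\,R. \tag{6}
$$

**One network per block.** Condition on the first two coordinates. Apply Lemma C.1 to the vectors $\bar x_i$ and offsets $t_{ib}$ of block $b$, with $\eta$ small.

Let $\mathcal I'_b$ contain the $i\in\mathcal I$ with $|f_{t_{ib}}(z_i)|\le\mu$. For these rows, take $\zeta_i=-f_{t_{ib}}(z_i)\nu_i/\|\nu_i\|^2$, where $\nu_i$ is the gradient at $z_i$. Take $\zeta_i=0$ for the other rows. Proposition 4.3(2) with $S=\emptyset$ gives $W_b=W+\Delta$ with $\|W_b\|\le1+\kappa/2$.

Let $G_b$ be the $2k$-neuron network with outputs $f_{t_{ib}}(W_b^\top\bar x_i)$, and let $\mathcal U_b$ be the space of perturbations of $W_b$. The network vanishes on $\mathcal I_b'$. By Proposition 4.3(1), $M_{G_b}\mathcal U_b$ takes arbitrary values there. At most $2\kappa rd'$ members of the block lie outside $\mathcal I_b'$.

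The construction fails with probability $o(1)$ for each block. We discard failed blocks. By Cauchy–Schwarz and Markov's inequality, they contain $o_P(n)$ examples in total.

Each retained $G_b$ is almost surely strict. Rows in $\mathcal I$ keep a positive margin. For examples outside the block, $\bar x_i$ is independent of $W_b$ and $t_{ib}\ne0$. For the remaining examples, $W_b$ depends on $t_{ib}$ only through its rounding. With the other variables fixed, only finitely many values of $t_{ib}$ produce a zero pre-activation, and the offsets have a joint density given the block's membership.

**Earlier blocks.** Say that $G_b$ *disturbs* an example $i$ from an earlier block if $\max_j|(W_b^\top\bar x_i)_j|\ge|t_{ib}|$. If it does not, all its pre-activations at $x_i$ have the same sign. Then both $G_b$ and $M_{G_b}\mathcal U_b$ vanish at $x_i$, by the definition of $E$.

Given the first two coordinates and $W_b$, these events are independent over $i$. Their probabilities are at most
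$$
p_{ib}=4k\exp\big(-t_{ib}^2/(2(1+\kappa/2)^2)\big).
$$
By (5) and (6), the sum of $p_{ib}$ over all such pairs $(i,b)$ is at most $\epsilon n$.

The number $Y_b$ of examples disturbed by $G_b$ satisfies $\mathbb E(Y_b-\sum_ip_{ib})_+\le(\sum_ip_{ib})^{1/2}$. Summing over $b$, at most $\epsilon n+O_P(\sqrt{Ln})=\epsilon n+o_P(n)$ examples are disturbed.

**Assembly.** Let $J_b$ be the undisturbed members of $\mathcal I'_b$. W.h.p. these sets cover all but $O(\epsilon n)$ examples. Divide the remaining examples into groups of at most $d-1$, apply Lemma A.2 to each, and place these groups last. Lemma A.1 gives a null network of width at most
$$
2kL+4\Big\lceil\frac{O(\epsilon n)}{d-1}\Big\rceil\le(1+O(\epsilon))\frac nd.
$$
The implied constant is absolute, so rescaling $\epsilon$ completes the proof. ∎

### C.3 Proof of Theorem 3.3

Put $\tau=d^{-a/4}$, $\ell=\sqrt q\log d$, and $\beta=n^{-2/\epsilon}d^{-2}$. Write an input as $x=(x_0,x',x'')$, with $x_0\in\mathbb R$ and $x'\in\mathbb R^q$.

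**The reduction.** To generate one example, draw $x_0$ and $x''$ as standard Gaussians. If $|x_0|\notin[\tau,\log d]$, call the example *exceptional*, and draw $x'$ Gaussian and $z$ uniform, independently.

Otherwise, let $\sigma=\ell/|x_0|\ge\sqrt q$ and $K=\lceil\sigma^2\rceil$. Add $K$ fresh CLWE samples to obtain $(\xi,z)$, and accept with probability $\exp(-\|\xi\|^2(\sigma^{-2}-K^{-1})/2)$. Repeat until acceptance. Each trial succeeds with probability $(\sigma^2/K)^{q/2}\ge e^{-1/2}$, and the accepted $\xi$ has law $\mathcal N(0,\sigma^2I)$. Set $x'=\xi/\sigma$.

In either case, use the label $y=|x_0|\,\mathrm{dist}(z,\mathbb Z)$. Under both hypotheses $X$ is exactly Gaussian. W.h.p. at most $\tau n$ examples are exceptional, and all of them have $|x_0|<\tau$.

**Uniform samples.** Given $X$, the labels are independent and uniform on $[0,|x_{i0}|/2]$. W.h.p. their joint density is at most $C^n$ and $\|y\|\le\sqrt n$.

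By the Sauer–Shelah lemma, there are at most $n^d$ activation patterns. The outputs of width-$m$ networks therefore lie in at most $n^{md}$ subspaces of dimension at most $md$. Cover the radius-$\sqrt n$ ball of each by a $\rho\sqrt n$-net, where $\rho<1$. The probability that some network has squared error below $\rho^2n$ is at most
$$
(3n/\rho)^{md}(C_0\rho)^n+o(1),
$$
where $C_0\ge1$ is absolute. This tends to zero for the choice
$$
\rho=\begin{cases}n^{-2/\epsilon}&\text{if }md\ge20\tau n,\\ 1/(2C_0)&\text{if }md<20\tau n.\end{cases}
$$
The first case uses $md\le(1-\epsilon)n$, and the second uses $\tau\log n\to0$.

**Planted samples.** Let $v=2\sqrt q\,\ell w$. A non-exceptional example has $z=\langle v,x'\rangle/|x_0|+e$ modulo one, where $x_0^2\,\mathbb E[e^2\mid x_0]\le2\ell^2\beta^2$. W.h.p. all such examples satisfy
$$
|\langle v,x'\rangle/x_0|\le H:=\lceil2q\log^2d/\tau\rceil=o(m).
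$$

Let $\varphi(u)=\mathrm{dist}(u,\mathbb Z)$ on $[-H,H]$, and zero elsewhere. This function is even, continuous, piecewise linear and compactly supported. Hence $\varphi(u)=\sum_{|j|\le2H}c_j|u-j/2|$ for some coefficients $c_j$. The function
$$
h(x)=\sum_{|j|\le2H}c_j\big|\langle v,x'\rangle-jx_0/2\big|=|x_0|\,\varphi\big(\langle v,x'\rangle/x_0\big)
$$
is a bias-free ReLU network with $o(m)$ neurons.

By Markov's inequality, its squared error on the non-exceptional examples is w.h.p. at most $n^{1-4/\epsilon}d^{-2}$. On the exceptional examples it is at most $\tau^3n$. If $md\ge20\tau n$, Lemma A.2 removes the latter error using at most $m/4+4$ further neurons.

In both cases, $d^{a/2}$ times the optimal squared error is $o(\rho^2n)$. We run the assumed algorithm and accept if its squared error is below $\rho^2n$. This accepts uniform samples with probability $o(1)$ and planted samples with probability at least $1/2-o(1)$. ∎
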